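\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{\bf The MM Algorithm for Optimal Transport Aggregation of Mixture-of-Experts Can Take Exponentially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the majorization--minimization (MM) algorithm with which Chamroukhi and Pham merge locally fitted mixture-of-experts models. They proved that its transport plan stabilizes after finitely many iterations. We ask how many, for Gaussian linear experts, the Kullback--Leibler cost and exact updates. Consider two machines with $K$ experts each, $d$ covariates and $S$ supporting points. For fixed even $K$ and fixed $d\geq5$, the worst-case number of iterations is between the orders $S^{K(d-4)}$ and $S^{K(d+3)}$. With two experts and $d$ proportional to $S$, it can be exponential in $S$. The lower bounds use specially designed supporting samples, but they hold from the aligned-average warm start, with local estimates arbitrarily close to a fixed true model. We also show that, with two machines and two experts, and with $d$ and $S$ part of the input, it is PSPACE-hard to tell whether the algorithm will eventually lower its objective by at most $1\%$ or by at least $8\%$.
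\end{abstract}

\noindent{\bf Keywords:} Mixture-of-Experts; Mixture Reduction; Optimal Transport; Majorization--Minimization; Iteration Complexity; Lower Bounds

\section{Introduction}

In one-shot distributed learning, each machine fits a model to its own data and a server merges the fits. For finite mixtures, \citet{ZC} merge by optimal transport. Their algorithm assigns each of the $L$ local components to one of $K$ target components, refits the targets, and repeats. There are at most $K^L$ assignments. With two machines and two components, the algorithm therefore visits at most $16$ of them, in any dimension.

\citet{CP} extend this method to mixture-of-experts (MoE) models by letting the transport plan depend on the covariates. The server holds $S$ supporting covariate vectors and chooses a separate assignment at each of them. They prove that the resulting majorization--minimization (MM) algorithm stabilizes in finite time. Their argument counts assignments, of which there are now $K^{LS}$.

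One might expect a much better bound. The algorithm still clusters only $L$ experts, and accurate local fits provide a very good starting point. We show that neither fact gives a polynomial bound. A supporting point near the crossing of two experts can store one bit, and the least-squares update lets these bits interact. Four local experts are enough to run a counter, or any polynomial-space computation.

\paragraph*{Related work.}
The closest results concern Lloyd's $k$-means algorithm on $n$ points of $\R^d$. It takes at most $n^{O(kd)}$ iterations \citep{IKI}, and our upper bound adapts that counting argument. \citet{HS} gave a lower bound $\Omega(n)$ with two centers. \citet{AV} obtained $2^{\Omega(\sqrt n)}$, and \citet{V} obtained $2^{\Omega(n)}$ in the plane, both with gadgets that restart one another. \citet{RW} proved that computing the output is PSPACE-complete. The last three constructions use a growing number of centers, so they give no lower bound when $K$ and $L$ are fixed.

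Our proofs pass through symmetric threshold networks. Exponentially long trajectories of such networks, built from weights on separated scales, go back to \citet{GO} and \citet{HL}. The idea of using a counter as the clock of a simulated circuit is taken from \citet{O}. Here the interaction matrix must be a Gram matrix of low rank with a prescribed tensor structure. We therefore build a counter that spends one dimension per digit, in an arbitrary base.

On the statistical side, \citet{ZTC} prove convergence rates for the reduction of unconditional mixtures. \citet{YCS} show that alternating minimization for two noiseless mixed linear regressions converges quickly under a Gaussian design and a suitable initialization. Our results concern worst-case designs.

\subsection{Mixture-of-Experts context}

We write $\bx\in\R^{d+1}$ for a vector of $d$ covariates preceded by the constant $1$. A Gaussian MoE with $K$ experts is the conditional law
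\[
\sum_{k=1}^K\pi_k(\bx)\,\varphi_k(\cdot|\bx),\qquad \varphi_k(\cdot|\bx)=\mathcal N(\bx^\top\beta_k,\sigma_k^2),
\]
where the gates $\pi_k$ are softmax functions of $\bx$. Our lower bounds only need the uniform gates $\pi_k=1/K$.

\subsection{Main contributions}

All results are for Gaussian experts, the Kullback--Leibler (KL) cost and exact updates.
\begin{enumerate}[label=\roman*)]
\item For two machines, fixed even $K$ and fixed $d\geq5$, we show that the worst-case number of iterations is $S^{Kd+O(K)}$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}). For odd $K$, the lower bound has $K-1$ in place of $K$.
\item For two machines, two experts and $S=80d$, we obtain at least $2^{S/40-3}$ iterations. Counting assignments gives the upper bound $16^S$, so only the base of the exponential can be improved.
\item For two machines and two experts, the objective can stay almost constant for exponentially many iterations and then fall by $8\%$. When $d$ and $S$ are part of the input, predicting whether it will fall is PSPACE-hard (Theorem~\ref{thm:hard}).
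\end{enumerate}

\section{The reduction problem and its MM algorithm}

\subsection{Problem setting}

We recall the algorithm of \citet{CP}. Pooling the models of $M$ machines gives $L$ local experts $\widehat\varphi_\ell(\cdot|\bx)=\mathcal N(\bx^\top\widehat\beta_\ell,\widehat\sigma_\ell^2)$. The weight $\widehat\pi_\ell(\bx)>0$ of a local expert is its gate times the sample proportion of its machine.

Let $\bx_1,\dots,\bx_S$ be the supporting sample. For target experts $\bphi=(\varphi_1,\dots,\varphi_K)$ and an assignment $A:[L]\times[S]\to[K]$, put
\[
\cS(\bphi,A)=\frac1S\sum_{s=1}^S\sum_{\ell=1}^L\widehat\pi_\ell(\bx_s)
\KL\big(\widehat\varphi_\ell(\cdot|\bx_s)\,\|\,\varphi_{A(\ell,s)}(\cdot|\bx_s)\big),
\]
where
\begin{equation}\label{eq:KL}
2\KL\big(\widehat\varphi_\ell(\cdot|\bx)\,\|\,\varphi_k(\cdot|\bx)\big)
=\log\frac{\sigma_k^2}{\widehat\sigma_\ell^2}
+\frac{\widehat\sigma_\ell^2+(\bx^\top\beta_k-\bx^\top\widehat\beta_\ell)^2}{\sigma_k^2}-1 .
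\end{equation}
The objective is $\cR(\bphi)=\min_A\cS(\bphi,A)$. Starting from $\bphi^{(0)}$, the algorithm repeats two steps.
\begin{itemize}
\item Choose $A_t$ minimizing $\cS(\bphi^{(t)},\cdot)$. In a tie, keep the previous choice if possible, and otherwise take the smallest index.
\item Choose $\bphi^{(t+1)}$ minimizing $\cS(\cdot,A_t)$. Thus $\beta_k$ is the weighted least-squares fit to the local means assigned to $k$, and $\sigma_k^2$ is the weighted average of their variances plus their squared residuals.
\end{itemize}
We write $\cR_t=\cR(\bphi^{(t)})$. This sequence is nonincreasing and eventually equal to a value $\cR_\infty$. The number of iterations is
\[
T=\#\{t\geq0:A_{t+1}\neq A_t\}.
\]
The gates of the merged model are fitted afterwards and do not affect $T$.

\subsection{Instances with accurate local models}

Let $\tau$ denote the first covariate. Let $\theta^*$ be the MoE with uniform gates and experts $\mathcal N(k\tau,1)$, $k\in[K]$.

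\begin{definition}[Accurate instance]
An instance is $\eta$-accurate if the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item There are two machines of equal weight, and the supporting covariates lie in $[-1,1]^d$.
\item Each local model is obtained from $\theta^*$ by changing the intercepts of the experts by at most $\eta$.
\item The starting point $\bphi^{(0)}$ is the aligned average: the experts of the two machines are matched so as to minimize the total KL cost on the supporting sample, and matched parameters are averaged.
\end{enumerate}
\end{definition}
Condition (c) is the warm start used by \citet{CP}.

\section{Worst-case behavior of the MM algorithm}

\subsection{The number of iterations}

\begin{theorem}[Lower bound]\label{thm:lower}
Let
\[
D=\begin{cases}2d-3&\text{if }K\in\{2,3\}\text{ and }d\geq2,\\
2\lfloor K/2\rfloor(d-4)&\text{if }K\geq4\text{ and }d\geq5.\end{cases}
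\]
For every $S\geq20Kd$ and $\eta\in(0,1)$, there is an $\eta$-accurate instance with
\[
T\geq\Big\lfloor\frac{S}{20Kd}\Big\rfloor^{D}.
\]
Its data are rational, with bit length polynomial in $S$ and $\log(1/\eta)$. No tie occurs. The sequence of assignments is unchanged by all sufficiently small perturbations of the supporting points and local parameters.
\end{theorem}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $K,L\geq2$ and $S\geq d+3$. For all local models, supporting samples and starting points,
\[
T\leq\Big(\frac{75\,LKS}{d+3}\Big)^{K(d+3)}.
\]
\end{proposition}
The proofs are in Sections~\ref{app:lower} and~\ref{app:upper}. For two machines and even $K$, the exponent of $S$ thus lies between $K(d-4)$ and $K(d+3)$. Up to $O(K)$, it equals the number of regression coefficients being fitted.

\subsection{Early stopping and the value of the limit}

In practice the algorithm is also stopped when the objective makes little progress. The next result shows that slow progress does not imply that the objective is close to its limit in relative terms.

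\begin{theorem}[Plateaus and hardness]\label{thm:hard}
Let $K=2$.
\begin{enumerate}[label=(\alph*)]
\item For $d\geq3$, $S\geq200d$ and $\eta\in(0,1)$, there are an $\eta$-accurate instance and a time $t_*\geq\lfloor S/(200d)\rfloor^{2d-5}$ such that
\[
\cR_{t_*}\geq(1-\eta)\cR_0>0\qquad\text{and}\qquad\cR_{t_*+1}\leq0.92\,\cR_0 .
\]
\item For $0.01$-accurate instances with rational data, where $d$ and $S$ are part of the input, it is PSPACE-hard to distinguish $\cR_\infty\geq0.99\,\cR_0$ from $\cR_\infty\leq0.92\,\cR_0$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{app:hard}. By (b), no method can compute the limit of the MM iterations in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

\section{Construction of the hard instances}

We first build a slow threshold network and then make the MM algorithm simulate it.

\subsection{A counter with one dimension per digit}

A \emph{network} in a Euclidean space is a finite set of units $u$, each with a vector $a_u$ and a threshold $b_u$. Its state starts at $q^0=0$ and evolves by
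\begin{equation}\label{eq:net}
w^t=\sum_uq_u^t\,a_u,\qquad q_u^{t+1}=\mathbf 1\{\ip{a_u}{w^t}>b_u\}.
\end{equation}
The network is \emph{clean} if $|\ip{a_u}{w^t}-b_u|\geq1/2$ for all $u$ and $t$.

A \emph{probe} is a pair $(a_*,b_*)$ with $b_*>0$ that satisfies the same margin condition but does not contribute to $w^t$. It \emph{fires} at the first time $t_*\in[1,\infty]$ at which $\ip{a_*}{w^t}>b_*$.

A \emph{chain} of length $D$ consists of nonzero vectors $f_1,\dots,f_D$ and $g_2,\dots,g_D$, with the convention $g_1=g_{D+1}=0$, such that
\begin{itemize}
\item the spaces $\operatorname{span}(f_i,g_{i+1})$, $i\in[D]$, are mutually orthogonal;
\item $\ip{f_i}{g_{i+1}}\neq0$ for $i<D$.
\end{itemize}
The simplest example is an orthogonal basis of $\R^D$, with $g_{i+1}=f_i$.

\begin{proposition}[Counter]\label{prop:counter}
For every chain of length $D$ and integer $r\geq1$, there is a clean network of $3rD$ units, each with its vector in some $\operatorname{span}(f_i,g_i)$, whose state changes in each of the first $T_D\geq3r^D$ steps. It has a probe, with $a_*$ proportional to $f_D$, that fires at time $T_D$. If the chain and the inner product are rational, the network is computable in time polynomial in $r$ and their bit length.
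\end{proposition}
The proof is in Section~\ref{app:counter}.

\subsection{Simulation of a network by the MM algorithm}

Write $\bx=(1,\tau,z)$ with $z\in\R^{d-1}$, and let $\kappa=\lfloor K/2\rfloor$. Declare each coordinate of $z$ to be either \emph{plain} or a \emph{link}. On $\mathcal H=\R^{d-1}\otimes\R^K$ we use the inner product $\ip vw=\sum_{c,k}\omega_{ck}v_{ck}w_{ck}$. Here $\omega_{ck}=1$ if $c$ is plain, and if $c$ is a link,
\[
\omega_{ck}=\begin{cases}1/(2\kappa+1)&k\text{ odd},\ k<2\kappa,\\
1/(2\kappa-1)&k\text{ even},\\ 1/(2\kappa)&k=2\kappa+1.\end{cases}
\]
Let $\eps_1,\dots,\eps_K$ be the standard basis of $\R^K$. A \emph{root} is a vector $\eps_k\pm\eps_j$ with $k$ even and $|j-k|=1$. A vector of $\mathcal H$ is \emph{admissible} if it has the form $z\otimes\xi$ for a root $\xi$.

The two signs correspond to the two ways in which a nearest-mean assignment can change. Two target means can exchange their order, which depends on their difference. Their midpoint can also pass a local mean, which depends on their sum.

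\begin{proposition}[Simulation]\label{prop:sim}
Consider a clean network in $\mathcal H$ with $U$ units, admissible vectors and rational data. Let $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $S\geq6U+2Kd$, there are an $\eta$-accurate instance with $S$ supporting points and an injective map $q\mapsto A(q)$ such that $A_t=A(q^{t+1})$ for all $t\geq0$. No tie occurs, and all least-squares problems are nonsingular.
\item Let $K=2$ and $S\geq5\max(6U+4d,100)$. Suppose that a rational probe with $a_*=z_*\otimes(\eps_2+\eps_1)$ fires at time $t_*$. Then there is an $\eta$-accurate instance with $d+1$ covariates and $S$ supporting points such that $\cR_t\geq(1-\eta)\cR_0>0$ for all $t\leq t_*$. If $t_*<\infty$, then $\cR_{t_*+1}\leq0.92\,\cR_0$.
\end{enumerate}
Both instances are rational and computable in time polynomial in $S$, $\log(1/\eta)$ and the bit length of the given data.
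\end{proposition}
The proof is in Section~\ref{app:sim}. It remains to find a long chain. On a plain coordinate, the sum and the difference of two experts are orthogonal and provide two digits. The links connect digits that belong to different roots.

\begin{lemma}\label{lem:chain}
Let $K,d,D$ be as in Theorem~\ref{thm:lower}. For a suitable choice of links, $\mathcal H$ contains a chain of length $D$, with entries in $\{0,\pm1\}$, such that every vector of every $\operatorname{span}(f_i,g_i)$ is admissible. If $K=2$, we may take $f_D$ to have root $\eps_2+\eps_1$.
\end{lemma}
The proof is in Section~\ref{app:lower}.

\section{Conclusion and discussion}

The finite stabilization theorem of \citet{CP} cannot be strengthened to a bound polynomial in $S$ and $d$, even for two accurate machines, two experts and the warm start. The cause is the dependence of the plan on the covariates, since without it these instances have only $16$ assignments.

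These are worst-case computational results, and they do not conflict with the consistency of the estimator. Our supporting points are placed with exponentially fine precision. The objective is also very small throughout, so the $8\%$ drop is a relative one, and a fixed absolute tolerance would stop on the plateau. We do not know whether random perturbation of the supporting sample gives a polynomial bound, as it does for $k$-means \citep{AMR}. The $O(K)$ term in the exponent also remains open, as does the gap between $K-1$ and $K$ for odd $K$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{Step 1: the network.}
Let $m=3r$ and $E_i=\|f_i\|^2$. Rescale $f_1,g_2,f_2,g_3,\dots$ in this order so that $E_1\geq4$ and, for $i\geq2$,
\begin{equation}\label{eq:scale}
\ip{g_i}{f_{i-1}}=E_{i-1},\qquad E_i\geq8(m+2)^2\big(E_{i-1}+\|g_i\|^2\big).
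\end{equation}
We multiply each $f_i$ by the smallest sufficient factor among $1,2,4,\dots$. The bit lengths then grow additively with $i$, so they remain polynomial.

Set $C(n)=0,\ m+1,\ m+2$ for $n\equiv0,1,2\pmod 3$ respectively. Level $i\in[D]$ consists of the units $(i,j)$, $j\in[m]$, with
\[
a_{ij}=f_i+\big(C(j)-C(j-1)\big)g_i .
\]
Call $(i,j)$ a \emph{waiting} unit if $i\geq2$ and $j\equiv2\pmod3$. Put $o_i=m+1$ for $i<D$, and $o_D=0$. The thresholds are
\[
b_{ij}=\begin{cases}
E_i(o_i+j-1)+E_{i-1}(m-\frac12)+\|g_i\|^2(m+1)&\text{for waiting units},\\
E_i(o_i+j-\frac32)&\text{otherwise}.
\end{cases}
\]

\paragraph{Step 2: transition rules.}
Suppose that on each level $i$ the active units are exactly those with $j\leq n_i$. Then $w=\sum_i(n_if_i+C(n_i)g_i)$. Set $n_{D+1}=1$ and
\[
y_i=n_i+C(n_{i+1})-(m+1).
\]
Orthogonality and \eqref{eq:scale} give $\ip{f_i}w=E_i(o_i+y_i)$ and, for $i\geq2$,
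\[
\ip{g_i}w=E_{i-1}n_{i-1}+\|g_i\|^2C(n_i).
\]
For a non-waiting unit, $\ip{a_{ij}}w-b_{ij}$ is therefore within $E_i/8$ of $E_i(y_i-j+\frac32)$, with equality on level $1$. This unit is active at the next step exactly when $j\leq y_i+1$.

For a waiting unit,
\begin{equation}\label{eq:wait}
\begin{split}
\ip{a_{ij}}w-b_{ij}={}&E_i(y_i-j+1)+E_{i-1}(n_{i-1}-m+\tfrac12)\\
&+\|g_i\|^2\big(C(n_i)-m-1\big).
\end{split}
\end{equation}
The sum of the last two terms has absolute value at most $E_i/8$. So the unit is active at the next step if $j\leq y_i$, and inactive if $j\geq y_i+2$. This gives three rules, with congruences taken modulo $3$.
\begin{enumerate}[label=(R\arabic*)]
\item If $n_{i+1}\equiv0$, then $y_i\leq-1$, and $n_i$ becomes $0$.
\item If $n_{i+1}\equiv1$, then $y_i=n_i$, and $n_i$ becomes $\min(n_i+1,m)$, with one exception. If $i\geq2$, $n_i\equiv1$ and $n_{i-1}<m$, then $n_i$ is unchanged. Indeed, when $n_i\equiv1$ and $j=n_i+1$, expression \eqref{eq:wait} equals $E_{i-1}(n_{i-1}-m+\frac12)$.
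\item If $n_{i+1}\equiv2$ and $n_i=m$, then $y_i=m+1$, and $n_i$ stays equal to $m$.
\end{enumerate}
In each case the active units again form an initial segment, and all margins are at least $1$.

\paragraph{Step 3: the trajectory.}
Call level $i$ \emph{idle} if $n_i\equiv0$. Define $T_1=3r$ and $T_i=r(T_{i-1}+3)$. We prove the following claim by induction on $i$.

\emph{Suppose that $n_i=0$, that all lower levels are idle, and that $n_{i+1}\equiv1$ for as long as $n_i<m$. Then $n_i$ first equals $m$ after exactly $T_i$ steps, and all lower levels are then idle. Meanwhile, every update of levels $1,\dots,i$ falls under (R1)--(R3).}

For $i=1$ this is (R2). Let $i\geq2$, and consider a time at which $n_i=3p<m$ and the lower levels are idle.
\begin{itemize}
\item After one step, $n_i=3p+1$, and all lower levels are $0$ by (R1).
\item Level $i$ now waits, by (R2). By induction, $n_{i-1}$ reaches $m$ after $T_{i-1}$ further steps, and the levels below it are then idle.
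\item In the next two steps, $n_i$ becomes $3p+2$ and then $3p+3$. Level $i-1$ stays at $m$, by (R2) and then (R3). The levels below it are set to $0$ by (R1).
\end{itemize}
So $n_i$ has grown by $3$ in $T_{i-1}+3$ steps, and the lower levels are idle again. Repeating this $r$ times proves the claim.

The claim applies to $i=D$ from time $0$, and $T_D\geq3r^D$. From time $T_D+1$ on, $n_D=m$ and all other levels are $0$. Hence the network is clean. Its state changes in each of the first $T_D$ steps, because a state that is unchanged for one step is unchanged forever. Finally, $\ip{f_D}w=E_Dn_D$, so $(f_D,E_D(m-\frac12))$ is the required probe. \qed

\medskip
For later use, note that level $1$ makes exactly $r^{D-1}$ \emph{passes}. In each pass it takes the values $0,1,\dots,m$ at consecutive times. At all other times its value is $0$ or $m$.

\subsection{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

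\paragraph{Notation.}
Write $a_u=z_u\otimes\xi_u$. Let $B$ be the smallest integer bounding $S$, $30K2^K$, all $\|z_u\|$ and all $|b_u|$, and in part (b) also $\|z_*\|$ and $b_*$. We write $O^*(x)$ for a quantity of norm at most $B^{C}x$, where $C$ is an absolute constant. In particular, the bound does not depend on the time or on the state.

Let $R=\lceil B/\eta\rceil^{C'}$ for a sufficiently large absolute integer $C'$, and put $h=3/R^2$. We construct the instance on a convenient scale and normalize it in Step~5.

\paragraph{Step 1: the local models.}
Let
\[
\mu_k(\tau)=k\tau-30K2^k,\qquad
\delta_k=\begin{cases}1&k\text{ odd},\\2&k\text{ even}.\end{cases}
\]
Expert $k$ has mean $\mu_k+\delta_k$ on the first machine and $\mu_k-\delta_k$ on the second. All variances equal $R^4$ and the gates are uniform, so every local expert has weight $1/(2K)$. The starting point has means $\mu_k$ and variances $R^4$.

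The lines $\mu_i$ and $\mu_{i+1}$ cross at $\tau_i=30K2^i$. For any other pair $j<k$,
\[
\mu_k(\tau_i)-\mu_j(\tau_i)=30K\big[(k-j)2^i-2^j(2^{k-j}-1)\big].
\]
The bracket is a nonzero integer. This is clear if $k-j=1$. If $k-j\geq2$, the odd part of $k-j$ is smaller than $2^{k-j}-1$. Hence, for $|\tau-\tau_i|\leq5$, every pair of lines other than $(\mu_i,\mu_{i+1})$ is at distance at least $50$. At $\tau\in\{0,\pm R^2\}$ this holds for all pairs, and we call supporting points with such a $\tau$ \emph{neutral}.

\paragraph{Step 2: the supporting sample.}
Let $k$ be even and $|j-k|=1$. Let $\bx_{jk}(\gamma,z)=(1,\tau,z)$, where $\tau$ solves $\mu_k(\tau)-\mu_j(\tau)=\gamma$. The \emph{mirror image} of this point is $\bx_{jk}(-\gamma,-z)$. We write $\mathbf e_c$ for the coordinate vectors of $\R^{d-1}$. The sample contains the following points, each together with its mirror image.
\begin{itemize}
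\item For each unit with $\xi_u=\eps_k-\eps_j$: a \emph{difference point} $\bx_{jk}(-hb_u,z_u)$ and an \emph{offset point} $\bx_{jk}(1,\frac32z_u)$.
\item For each unit with $\xi_u=\eps_k+\eps_j$: three copies of the \emph{sum point} $\bx_{jk}(4+hb_u,z_u)$.
\item For each link $c$ and each $i\in[\kappa]$: the two \emph{link anchors} $\bx_{2i-1,2i}(3,\pm R\mathbf e_c)$.
\end{itemize}
We add the neutral anchors $(1,\pm R^2,0)$, and $(1,0,\pm R\mathbf e_c)$ for each plain $c$. This makes at most $6U+2Kd$ points. We pad the sample with copies of $(1,0,0)$.

We now define $A(q)$. At a neutral point, each local expert goes to the target with the same index. At $\bx_{jk}(\gamma,z)$, the same holds for indices outside $\{j,k\}$. The remaining four local means, measured from $\mu_j$, are $\pm1$ and $\gamma\pm2$. The table lists those assigned to $j$; the others go to $k$. It also lists the number $\nu_i$ of local experts assigned to target $i$, and the sum $\rho_i$ of the deviations of their means from $\mu_i$.
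\begin{center}
\begin{tabular}{lcccc}
\toprule
Point&$\gamma$&Assigned to $j$&$(\nu_j,\nu_k)$&$(\rho_j,\rho_k)$\\
\midrule
Difference, $q_u=1$&$-hb_u$&$-1,\ \gamma-2$&$(2,2)$&$(\gamma-3,\ 3-\gamma)$\\
Difference, $q_u=0$&$-hb_u$&$1,\ \gamma+2$&$(2,2)$&$(\gamma+3,\ -3-\gamma)$\\
Offset&$1$&$-1,\ \gamma-2$&$(2,2)$&$(-2,2)$\\
Sum, $q_u=1$&$4+hb_u$&$\pm1,\ \gamma-2$&$(3,1)$&$(\gamma-2,\ 2)$\\
Sum, $q_u=0$&$4+hb_u$&$\pm1$&$(2,2)$&$(0,0)$\\
Link anchor&$3$&$\pm1,\ \gamma-2$&$(3,1)$&$(1,2)$\\
\bottomrule
\end{tabular}
\end{center}
At a mirror image the four relative means change sign, and we use the reflected assignment. It has the same $\nu_i$ and the opposite $\rho_i$. In all cases not covered by the table or its reflection, $\nu_i=2$ and $\rho_i=0$. The map $q\mapsto A(q)$ is injective.

\paragraph{Step 3: the update of the means.}
Suppose the assignment is $A(q)$. Let $w=\sum_uq_ua_u$, with columns $w_k\in\R^{d-1}$. The updated mean of target $k$ is $\mu_k+e_k$, where $e_k(\bx)=\bx^\top v_k$ and
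\[
G_kv_k=F_k,\qquad G_k=\sum_s\nu_k(\bx_s)\bx_s\bx_s^\top,\qquad F_k=\sum_s\rho_k(\bx_s)\bx_s .
\]
Let $\Omega_k=\diag(\omega_{ck})_c$. In the blocks $(1,\tau,z)$, we claim that
\begin{equation}\label{eq:normal}
\begin{gathered}
G_k=\begin{pmatrix}g&O^*(1)&0\\O^*(1)&4R^4+O^*(1)&O^*(1)\\0&O^*(1)&4R^2\Omega_k^{-1}+O^*(1)\end{pmatrix},\\
F_k=\big(0,\ O^*(1),\ 12w_k+O^*(R^{-2})\big),
\end{gathered}
\end{equation}
where $g=\sum_s\nu_k(\bx_s)\geq1$.

The zero blocks are exact, by mirror symmetry and the symmetry of the neutral anchors. The only large coordinates belong to anchors. These come in pairs that differ only in the sign of the large coordinate and have the same $\nu_k$ and $\rho_k$. So the large coordinates cancel in $F_k$ and off the diagonal of $G_k$. On the diagonal, the anchors of $\tau$ or of a plain coordinate have total count $4$. Those of a link have total count $12+8(\kappa-1)$, $4+8(\kappa-1)$ or $8\kappa$, in the three cases defining $\omega_{ck}$. This count is $4/\omega_{ck}$.

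It remains to check the last block of $F_k$. Up to $O^*(R^{-2})$, a difference point and its mirror image contribute $2(6q_u-3)\xi_{uk}z_u$. The two offset points add $6\xi_{uk}z_u$. The six points of a sum unit contribute $6\cdot2q_u\xi_{uk}z_u$. In both cases the total is $12q_u\xi_{uk}z_u$. This proves \eqref{eq:normal}.

Let $\Lambda=\diag(1,R^2,R,\dots,R)$ and $G_k^0=\diag(g,4,4\Omega_k^{-1})\succeq I$. Then
\[
\Lambda^{-1}G_k\Lambda^{-1}=G_k^0+O^*(R^{-2}),\qquad\Lambda^{-1}F_k=O^*(R^{-1}).
\]
Hence $G_k$ is invertible and $\Lambda v_k=(G_k^0)^{-1}\Lambda^{-1}F_k+O^*(R^{-3})$. That is,
\[
v_k=\big(O^*(R^{-3}),\ O^*(R^{-4}),\ h\Omega_kw_k+O^*(R^{-4})\big).
\]
It follows that
\begin{equation}\label{eq:small}
e_k(\bx_s)=O^*(R^{-1})\quad\text{for all }k\text{ and }s,
\end{equation}
and that, at the difference or sum point of unit $u$,
\begin{equation}\label{eq:read}
\sum_k\xi_{uk}e_k=h\ip{a_u}w+O^*(R^{-3}).
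\end{equation}
At its mirror image the main term changes sign. The starting point satisfies \eqref{eq:small} and \eqref{eq:read} with $w=0$. The update depends only on the assignment, so errors do not accumulate over time.

\paragraph{Step 4: the next assignment.}
Suppose that \eqref{eq:small} and \eqref{eq:read} hold with $w=w^t$. We first assign each local mean to the nearest target mean. By \eqref{eq:small} and Step~1, this agrees with Step~2 at neutral points, offset points and link anchors, and for all indices outside the crossing pair.

At a difference point, the two target means, measured from $\mu_j$, are $e_j$ and $\gamma+e_k$. Both are close to $0$, and the larger one receives the two positive local means. Target $k$ is the larger exactly when $e_k-e_j>hb_u$.

At a sum point, only the local mean $\gamma-2$ is close to the midpoint $(e_j+\gamma+e_k)/2$. It goes to $j$ exactly when $e_j+e_k>hb_u$.

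By \eqref{eq:read} and cleanness, each of these conditions is equivalent to $q_u^{t+1}=1$. The mirror images behave in the reflected way. So the nearest-mean assignment is $A(q^{t+1})$.

The squared distances from $y$ to two numbers $a,b$ differ by $2|a-b|\,|y-(a+b)/2|$. The two inequalities above hold or fail with margin at least $h/2-O^*(R^{-3})$. Therefore, for every local mean, the smallest squared distance $\Delta^2$ to a target mean is at most $9$, and all others are at least $\Delta^2+R^{-2}$.

We now account for the variances. By the table and \eqref{eq:small}, all residuals in the update are at most $3$ in absolute value. Thus $\sigma_k^2=R^4(1+x)$ with $0\leq x\leq9R^{-4}$. Since $0\leq\log(1+x)+(1+x)^{-1}-1\leq x^2$, formula \eqref{eq:KL} gives, for two means at distance $\Delta'$,
\begin{equation}\label{eq:cost}
(1-9R^{-4})\Delta'^2\leq2R^4\KL\leq\Delta'^2+81R^{-4}.
\end{equation}
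On this scale the nearest target costs at most $\Delta^2+81R^{-4}$. Every other target costs at least $\Delta^2+R^{-2}-90R^{-4}$. So the KL cost selects the nearest target, with no tie. By induction, $A_t=A(q^{t+1})$ for all $t$.

\paragraph{Step 5: normalization.}
Matching experts with equal indices across the two machines has total KL cost at most $8KS/R^4$ on the sample. Any other matching costs at least $1/8$ at the anchor $(1,R^2,0)$. So our starting point is the aligned average.

Now divide the response and $\tau$ by $R^2$, and divide $z$ by $R$. KL costs are invariant and least squares is equivariant under this change, so the assignments and objective values are unchanged. The covariates now lie in $[-1,1]^d$, and the local experts are
\[
\mathcal N\big(k\tau+(-30K2^k\pm\delta_k)/R^2,\ 1\big).
\]
The instance is $\eta$-accurate. All its data are given by explicit rational formulas, and $\log R=O(\log(B/\eta))$. This proves (a).

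\paragraph{Step 6: the probe.}
Let $K=2$ and $P=\lfloor S/5\rfloor\geq100$. Take the sample of Step~2 with $S-4P\geq6U+4d$ points. Introduce a new covariate $\zeta$, equal to $0$ on these points. Add $P$ copies of each of the following four points:
\begin{itemize}
\item the sum point $\bx_{12}(4+hb_*,z_*)$ with $\zeta=1$, and its mirror image with $\zeta=-1$;
\item the neutral points $(1,0,z_*)$ with $\zeta=-1$ and $(1,0,-z_*)$ with $\zeta=1$.
\end{itemize}
While the new sum points are in state $0$, all new points have $\nu_k=2$ and $\rho_k=0$. Then \eqref{eq:normal} remains valid. The new row of $G_k$ has diagonal entry $8P$, entry $O^*(1)$ in the column of $\tau$, and zeros elsewhere. The new entry of $F_k$ is $0$.

Give $\zeta$ the scale $1$ in $\Lambda$. The computation of Step~3 shows that its coefficient is $O^*(R^{-3})$, and that \eqref{eq:small} and \eqref{eq:read} still hold, the latter also for the probe. By Step~4, the simulation is valid through time $t_*$. The new sum points are in state $0$ in $A_t$ for $t<t_*$, and in state $1$ in $A_{t_*}$.

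Multiply $\cR$ and $\cS$ by $8SR^4$. By \eqref{eq:cost}, they become sums of squared distances, up to $O^*(R^{-4})$. By the table and \eqref{eq:small}, an offset point contributes $6$, a link anchor contributes $7$, and every other point contributes $10$ in either state, up to $O^*(R^{-1})$. So there is a number $J\in[6S,10S]$ such that
\[
8SR^4\,\cR_t=J+O^*(R^{-1})\qquad\text{for all finite }t\leq t_* .
\]
This gives $\cR_t\geq(1-\eta)\cR_0>0$.

Let $t_*<\infty$. Add $x_k\zeta$ to the mean of target $k$ in $\bphi^{(t_*)}$, where $x_1=2/5$ and $x_2=2/3$, and keep the variances. Up to $O^*(R^{-1})$, the rescaled value of $\cS(\cdot,A_{t_*})$ changes by
\[
\sum_{s,k}\big(\nu_kx_k^2\zeta_s^2-2\rho_kx_k\zeta_s\big)
=2P\big(5x_1^2-4x_1+3x_2^2-4x_2\big)=-\frac{64P}{15}.
\]
The exact update does at least as well. Since $J\leq50P+40$ and $P\geq100$, we have $64P/15>0.084J$. Hence $\cR_{t_*+1}\leq0.92\,\cR_0$. Normalizing as in Step~5, with $\zeta$ unchanged, proves (b). \qed

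\subsection{Proofs of Lemma~\ref{lem:chain} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Use one link if $\kappa=1$ and four links if $\kappa\geq2$. Define roots $\xi_1,\dots,\xi_{3\kappa-1}$ by
\[
\xi_{3i-2}=\eps_{2i}-\eps_{2i-1},\qquad\xi_{3i-1}=\eps_{2i}+\eps_{2i-1},\qquad\xi_{3i}=\eps_{2i}-\eps_{2i+1}.
\]
We list the pairs $(f_1,g_2),(f_2,g_3),\dots$ by running through $p=1,\dots,3\kappa-1$.
\begin{itemize}
\item If $3\nmid p$, list $(\mathbf e_c\otimes\xi_p,\ \mathbf e_c\otimes\xi_p)$ for each plain $c$.
\item Then, if $p<3\kappa-1$, list $(\mathbf e_c\otimes\xi_p,\ \mathbf e_c\otimes\xi_{p+1})$, where $c$ is the link numbered $p$ modulo $4$.
\end{itemize}
Discard the second vector of the last pair. The second vector of each pair has the same root as the first vector of the next pair. So $\operatorname{span}(f_i,g_i)$ consists of admissible vectors.

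Pairs on different coordinates are orthogonal. On a plain coordinate, the roots $\xi_p$ with $3\nmid p$ are mutually orthogonal. The link pairs with $p=3i-2,\ 3i-1,\ 3i$ involve the experts
\[
\{2i-1,2i\},\qquad\{2i-1,2i,2i+1\},\qquad\{2i,2i+1,2i+2\}.
\]
Two such sets are disjoint when their values of $p$ differ by at least $4$. So pairs on the same link are orthogonal too. Within these three kinds of link pairs, the inner products are
\[
\frac1{2\kappa-1}-\frac1{2\kappa+1},\qquad\frac1{2\kappa-1},\qquad\frac1{2\kappa+1},
\]
which are nonzero. We have therefore built a chain.

If $\kappa=1$, its length is $2(d-2)+1=2d-3$. If $\kappa\geq2$, its length is $2\kappa(d-5)+3\kappa-2\geq2\kappa(d-4)$, and we truncate it. For $K=2$ and $d\geq3$, the last vector has root $\eps_2+\eps_1$. For $K=d=2$, take instead the chain with the single vector $\mathbf e_1\otimes(\eps_2+\eps_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
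Let $r=\lfloor S/(20Kd)\rfloor$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:counter} give a clean network with admissible vectors and $U=3rD\leq3rKd$ units. Since $6U+2Kd\leq20rKd\leq S$, Proposition~\ref{prop:sim}(a) applies. It gives $T\geq T_D-1\geq r^D$, together with the bound on the bit length.

Up to its fixed point, the run involves finitely many strict comparisons and nonsingular least-squares problems. The initial matching is also strictly optimal. By continuity, small perturbations leave the assignments unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use the following bound \citep[Theorem~6.2.1]{Mat}. If $N\geq v\geq2$, then $N$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(50\delta N/v)^v$ sign patterns in $\{-,0,+\}^N$.

The \emph{pattern} of $\bphi$ records, for all $\ell$, $s$ and $k<k'$, the sign of the difference between the costs of sending $(\ell,s)$ to $k$ and to $k'$. By \eqref{eq:KL}, these differences are polynomials of degree at most $3$ in the $K(d+3)$ variables $(\beta_k,\sigma_k^{-2},\log\sigma_k^2)_{k\in[K]}$. There are $LSK(K-1)/2$ of them. So the number of patterns is at most the stated bound.

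Suppose that $A_{t+1}\neq A_t$. The tie rule and the positivity of the weights give
\[
\cR_{t+1}<\cS(\bphi^{(t+1)},A_t)=\min_{\bphi}\cS(\bphi,A_t).
\]
If $\bphi^{(t')}$ had the same pattern as $\bphi^{(t)}$ for some $t'>t$, then $A_t$ would be optimal for $\bphi^{(t')}$. This would give $\cR_{t'}=\cS(\bphi^{(t')},A_t)>\cR_{t+1}$, contradicting monotonicity. Hence the times counted by $T$ have distinct patterns. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{Part (a).}
Apply Lemma~\ref{lem:chain} with $K=2$ and $d-1$ covariates, so that $D=2d-5$. Take the counter and the probe of Proposition~\ref{prop:counter} with $r=\lfloor S/(200d)\rfloor$. Then $6U+4(d-1)\leq40rd\leq S/5$ and $S\geq600$. Proposition~\ref{prop:sim}(b) gives the result with $t_*=T_D\geq r^D$.

\paragraph{Part (b), Step 1: the source problem.}
Given a Boolean circuit $\Phi:\{0,1\}^N\to\{0,1\}^N$, it is PSPACE-hard to decide whether some iterate $\Phi^t(0)$ has first bit $1$. Indeed, $\Phi$ can be the transition map of a polynomial-space machine, encoded so that the initial configuration is $0$ and the first bit signals acceptance. It suffices to examine $t\leq2^N$.

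Write $\Phi$ as a layered circuit of AND, OR, NOT and identity gates, with layers $1,\dots,p$ and $p\geq3$. Identify the input layer $0$ with the output layer $p$. Each gate $v$ computes
\[
\mathbf 1\Big\{\sum_{u\to v}W_{vu}q_u>\vartheta_v\Big\},\qquad W_{vu}=\pm1,\quad\vartheta_v\in\mathbb Z+\tfrac12,
\]
from distinct gates $u$ of the preceding layer. Let $v_*$ be the first gate of layer $p$.

\paragraph{Step 2: a clocked network.}
Take orthonormal vectors $\mathbf e_v$ for the gates, $\mathbf e_{uv}$ for the wires $u\to v$, and one more vector $\mathbf e_*$. Gate $v$ becomes a unit with vector
\[
a_v=\mathbf e_v+\sum_{u\to v}W_{vu}\mathbf e_{uv}+\sum_{v\to u}\mathbf e_{vu}+\mathbf 1\{v=v_*\}\mathbf e_* .
\]
Then $\ip{a_u}{a_v}=W_{vu}$ for each wire $u\to v$. Distinct gates that are not joined by a wire have orthogonal vectors.

On $D=N+1$ further coordinates, place the counter of Proposition~\ref{prop:counter} with $r=p$ and $g_{i+1}=f_i$. Thus $m=3p$. Let $\Gamma=1+\max_v\big(|\vartheta_v|+\sum_u|\ip{a_u}{a_v}|\big)$, the sum being over gates. For a gate $v$ in layer $i\in[p]$ and $0\leq n\leq m$, define
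\[
\chi_v(n)=\begin{cases}
0&\text{if }n=i\quad\text{(evaluate)},\\
\vartheta_v-\|a_v\|^2/2&\text{if }i=p\text{ and }n\notin[p]\quad\text{(hold)},\\
-\Gamma&\text{otherwise}\quad\text{(clear)}.
\end{cases}
\]
Give $v$ the threshold $b_v=\vartheta_v-\chi_v(0)$. Add $\sum_v(\chi_v(j)-\chi_v(j-1))\mathbf e_v$ to the vector of the counter unit $(1,j)$.

This does not change the inputs $\ip{a_{ij}}w$ on levels $i\geq2$. On level $1$, it changes them by at most a number $\Gamma'$ that is polynomial in the circuit size and independent of the scales $E_i$. Choose $E_1\geq2\Gamma'+4$ before imposing \eqref{eq:scale}. The margins on level $1$ were at least $E_1/2$, so the counter follows the same trajectory, with margins at least $1$. For a gate,
\begin{equation}\label{eq:gate}
\ip{a_v}w-b_v=\sum_{\text{gates }u}\ip{a_v}{a_u}q_u+\chi_v(n_1)-\vartheta_v .
\end{equation}

\paragraph{Step 3: correctness.}
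A gate in mode ``clear'' becomes inactive. The other two modes act as follows.
\begin{itemize}
\item Suppose that $n_1\notin[p]$ and only layer $p$ has active gates. On that layer, \eqref{eq:gate} equals $\|a_v\|^2(q_v-\frac12)$, so its state is preserved. All other layers stay inactive.
\item Suppose that $n_1=i\in[p]$ and only layer $i-1$ has active gates. On layer $i$, \eqref{eq:gate} equals $\sum_{u\to v}W_{vu}q_u-\vartheta_v$, because layers $i-1$, $i$ and $i+1$ are distinct modulo $p$. So layer $i$ is evaluated correctly, and all other layers are cleared.
\end{itemize}
By induction, one of these two cases applies at every step, and all margins are at least $1/2$. Each pass of level $1$ applies $\Phi$ once to the contents of layer $p$, which start at $0$. There are $p^N\geq2^N$ passes. Since $\ip{\mathbf e_*}w=q_{v_*}$, the probe $(\mathbf e_*,\frac12)$ fires at a finite time exactly when some iterate of $\Phi$ has first bit $1$.

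Finally, declare all coordinates plain and map each vector $a$ to $a\otimes(\eps_2+\eps_1)$. This doubles all inner products, so we also double the thresholds. Proposition~\ref{prop:sim}(b), with $\eta=0.01$ and the smallest permitted $S$, produces an instance in polynomial time. It satisfies $\cR_\infty\leq0.92\,\cR_0$ if the probe fires at a finite time, and $\cR_\infty\geq0.99\,\cR_0$ otherwise. \qed

\end{document}
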